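# A Gibbs Sampler for DAGs Is at Most Polynomially Slower than Partition MCMC with Local Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for learning directed acyclic graphs (DAGs) are often run on orders or ordered partitions of the nodes, in the expectation that summing over many graphs removes barriers to mixing. We prove a limit on this gain that holds for every modular posterior on $p$ nodes, whatever the data. The Gibbs sampler of Goudie and Mukherjee, with blocks of at least two parent sets, has relaxation time at most $5p^8$ times that of partition MCMC with local moves (uniformly proposed splits and joins, swaps between neighbouring layers, and edge reversals). Long-range moves cost a further factor that depends on the range of a single node's scores, and some such factor is unavoidable. Conversely, there are scores for which partition MCMC without edge reversal is exponentially slower than Gibbs sampling. Our method also shows that the Gibbs sampler, with the same blocks, has polynomial relaxation time on every label-invariant modular prior. Finally, we give scores of bounded in-degree for which the order posterior is exactly uniform, yet sampling the unbiased DAG posterior is NP-hard.

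**Keywords:** structure learning, DAGs, Bayesian networks, Gibbs sampling, partition MCMC, order MCMC, spectral gap

## 1. Introduction

We consider the choice of state space for Markov chain Monte Carlo (MCMC) in structure learning. The target is a posterior distribution over DAGs on $p$ nodes. A chain may move between individual graphs, or between large sets of graphs whose total probability is available in closed form. Our question is how much can be gained by the second, or *collapsed*, approach.

Graph-space methods include MC³ (Madigan and York, 1995), the edge reversal sampler REV (Grzegorczyk and Husmeier, 2008) and the Gibbs sampler of Goudie and Mukherjee (2016), which redraws the parent sets of a few nodes at a time. Friedman and Koller (2003) argued that orders offer a smoother landscape. Their sampler favours graphs with many topological orders, and several corrections have been proposed (Eaton and Murphy, 2007; Ellis and Wong, 2008; Niinimäki et al., 2016). Partition MCMC (Kuipers and Moffa, 2017) collapses without this bias and underlies several scalable methods (Viinikka et al., 2020; Kuipers et al., 2022). Graph-space samplers also remain under active development (Nikzad and Koivisto, 2026).

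Comparisons between these families have been mainly empirical. Zhou and Chang (2023) prove rapid mixing for a sampler on equivalence classes, under conditions that concentrate the posterior on one class. General results on collapsing (Liu et al., 1994; Mak and Hobert, 2026) concern Gibbs samplers with some coordinates integrated out, and do not bound the gain available here. Closest in spirit to our work is the result of Ullrich (2014) that Swendsen–Wang dynamics are at most polynomially faster than single-bond dynamics. We know of no corresponding result for DAGs.

In this paper we show that the Gibbs sampler simulates the local moves of partition MCMC at polynomial cost. We assume only that the posterior is modular, so there are no conditions on sample size, signal strength, faithfulness or model specification. The difficulty is that one split of a layer can force a constant fraction of all parent sets to change. We use the path method of Jerrum and Sinclair (1989) and Diaconis and Saloff-Coste (1993), but with paths that pass through product sets of graphs. A cyclic ordering of the updates keeps these sets heavy while ensuring that they overlap very little.

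## 2. Notation and Model

Let $V=\{1,\dots,p\}$, with $p\ge2$. We identify a graph $G$ with its tuple of parent sets $(\mathrm{pa}_v^G)_{v\in V}$. The target is a *modular* distribution
$$
\pi(G)\ \propto\ \mathbf 1\{G\text{ is acyclic}\}\prod_{v\in V}w_v(\mathrm{pa}_v^G).
$$
In structure learning, $w_v(P)$ is a local marginal likelihood multiplied by a local prior factor. For us the weights are arbitrary non-negative numbers, provided some DAG has positive weight.

Zero weights encode a maximum in-degree $\kappa$ or a restricted search space. Parent sets of zero weight are discarded throughout. We call $u$ a *candidate parent* of $v$ if it belongs to some remaining parent set of $v$. The *range* of the weights is
$$
R=\max_v\ \frac{\sum_P w_v(P)}{w_v(\emptyset)}\in[1,\infty].
$$
For example, take a uniform graph prior and a multinomial-Dirichlet model with fixed numbers of categories and fixed hyper-parameters. With $n$ observations, each local marginal likelihood is at most 1, and that of the empty parent set is at least $e^{-O(n)}$. Hence $\log R=O(n+\kappa\log p)$.

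For a $\pi$-reversible kernel $K$, the Dirichlet form and relaxation time are
$$
\mathcal E_K(f)=\frac12\sum_{G,G'}\pi(G)K(G,G')\{f(G)-f(G')\}^2,
\qquad
\tau(K)=\sup_f\frac{\operatorname{Var}_\pi f}{\mathcal E_K(f)},
$$
where the supremum is over non-constant $f$. Norms and inner products are those of $L^2(\pi)$. We write $\operatorname{avar}(f,K)$ for the asymptotic variance of the average of $f$ along the stationary chain.

## 3. A Comparison of Samplers for Structure Learning

In this section we describe the two samplers and state the main theorem. The technique behind it is presented in Section 4.

### 3.1 The Gibbs Sampler

For $W\subseteq V$, let $P_Wf$ be the conditional expectation of $f$ given the parent sets of the nodes outside $W$, and put $r_W=f-P_Wf$. The Gibbs sampler $\Gamma_q$ chooses a set $W$ of $q$ nodes uniformly and redraws their parent sets from the joint conditional distribution. Its Dirichlet form is
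$$
\mathcal E_q(f)=\binom pq^{-1}\sum_{|W|=q}\|r_W\|^2 .
$$
Enlarging $W$ cannot decrease $\|r_W\|$, so $\mathcal E_1\le\mathcal E_2\le\cdots\le\mathcal E_p$. Goudie and Mukherjee (2016) use $q=3$, and show that a step takes polynomial time when $q$ and $\kappa$ are fixed.

### 3.2 Partition MCMC

The *layering* of a DAG is the ordered partition $\Lambda=(L_1,\dots,L_m)$ obtained by repeatedly removing all source nodes. A graph has layering $\Lambda$ exactly when $\mathrm{pa}_v\in A_v(\Lambda)$ for all $v$. Here $A_v(\Lambda)=\{\emptyset\}$ for $v\in L_1$, and
$$
A_v(\Lambda)=\{P\subseteq L_1\cup\dots\cup L_{i-1}:\ P\cap L_{i-1}\ne\emptyset\},\qquad v\in L_i,\ i>1 .
$$
We will often use the following consequence. If $P\in A_v(\Lambda)$ and $v\notin L_1\cup\dots\cup L_{j-1}$, then
$$
v\in L_j\iff P\subseteq L_1\cup\dots\cup L_{j-1}. \tag{1}
$$

Let $\pi(\Lambda)$ be the total probability of graphs with layering $\Lambda$. Partition MCMC uses a mixture, with fixed probabilities, of kernels $T$ that are reversible for this distribution. There are four types.

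- **Split or join.** A layer is divided into two consecutive layers, or two consecutive layers are merged. The proposal is uniform over all such moves. A layer $L$ has $2^{|L|}-2$ splits, so
$$
T(\Lambda,\Lambda')\le 2^{1-|L|}\quad\text{whenever }\Lambda'\text{ splits }L. \tag{2}
$$
This is the only property of the proposal that we use.
- **Neighbouring swap.** Two nodes in consecutive layers are exchanged.
- **Edge reversal.** A graph is drawn given $\Lambda$, one REV step is applied, and the new layering is recorded.
- **Long-range move.** Any two nodes in different layers are exchanged, or one node is relocated to another layer or to a new layer of its own. An emptied layer is deleted.

We call the first three types *local*. Swaps and relocations may use any proposal, including one informed by the data.

To put the samplers on the same space, we identify $T$ with the kernel $K$ on DAGs that applies $T$ to the current layering and then draws a fresh graph given the result. Write $g(\Lambda)=E(f\mid\Lambda)$, and let $\Pi f$ be $g$ regarded as a function of the graph. Since $\langle f,Kf\rangle=\langle g,Tg\rangle$,
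$$
\mathcal E_K(f)=\|f-\Pi f\|^2+\mathcal E_T(g). \tag{3}
$$
In particular $\tau(T)\le\tau(K)\le\max\{1,\tau(T)\}$.

### 3.3 The Main Comparison

**Theorem 1** *For every modular distribution on $p\ge 2$ nodes, the following hold for all functions $f$.*

*(a) If $K$ makes splits and joins and satisfies (2), then $\mathcal E_K(f)\le 9p^5\,\mathcal E_1(f)$.*

*(b) If $K$ makes neighbouring swaps, then $\mathcal E_K(f)\le 5p^8\,\mathcal E_2(f)$.*

*(c) Let $K_0$ be a reversible kernel on DAGs that changes at most two parent sets, such as MC³ or REV. If $K=K_0$, or if $K=\Pi K_0\Pi$ is its use within partition MCMC, then $\mathcal E_K(f)\le4p^2\,\mathcal E_2(f)$.*

*(d) Suppose $K$ makes long-range moves. If $R<\infty$, then $\mathcal E_K(f)\le 300R^2p^8\,\mathcal E_1(f)$. If each node is a candidate parent of at most $d$ others and $q=2d+2\le p$, then $\mathcal E_K(f)\le5p^q\,\mathcal E_q(f)$, whatever the value of $R$.*

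**Proof** See Section 4.3 for (a), and Appendix B for the other parts. ∎

**Corollary 2** *Let $q\ge2$ and let $K$ be any mixture of the kernels in (a)–(c). With $C=5p^8$,*
$$
\tau(\Gamma_q)\le C\,\tau(K),\qquad
\operatorname{avar}(f,\Gamma_q)+\operatorname{Var}_\pi f\le C\{\operatorname{avar}(f,K)+\operatorname{Var}_\pi f\}.
$$
*If long-range moves are included and $R<\infty$, the same holds with $C=300R^2p^8$.*

**Proof** Dirichlet forms are linear in the kernel, so $\mathcal E_K\le C\mathcal E_q$. This gives the first inequality. The second follows from the standard identity
$$
\operatorname{avar}(f,K)+\operatorname{Var}_\pi f=2\sup_h\{2\langle f,h\rangle-\mathcal E_K(h)\},
$$
valid for centred $f$. ∎

The second inequality applies to each edge probability separately. It is therefore informative even when both chains mix slowly as a whole. For the multinomial model of Section 2, with $\kappa$ fixed and $n=O(\log p)$, the factor $C$ is polynomial for the full set of moves.

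## 4. Simulating a Collapsed Move

We replace one collapsed move by a sequence of small changes between product sets. We first bound the cost of such sequences, and then choose the order of the changes.

### 4.1 Paths of Boxes

A *box* is a product $B=\prod_vA_v$ of families of parent sets such that every member of $B$ is acyclic and $\pi(B)>0$. Given $B$, the parent sets are independent, with laws proportional to $w_v$ on $A_v$. We write $f_B=E(f\mid B)$. A *$q$-path* is a sequence of boxes $B_0,\dots,B_k$ in which consecutive boxes differ in at most $q$ factors.

**Lemma 3** *(i) Every box satisfies $\operatorname{Var}(f\mid B)\le\sum_v(r_{\{v\}}^2)_B$.*

*(ii) Consider a finite family of $q$-paths $\gamma=(B_0^\gamma,\dots,B_{k_\gamma}^\gamma)$, with lengths $k_\gamma\le\ell$ and flows $Q_\gamma\ge0$. Define the congestion*
$$
\rho=\max_{H:\,\pi(H)>0}\ \sum_\gamma\ \sum_{t:\,H\in B_t^\gamma}\frac{Q_\gamma}{\pi(B_t^\gamma)} .
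$$
*Then*
$$
\sum_\gamma Q_\gamma\big(f_{B_0^\gamma}-f_{B_{k_\gamma}^\gamma}\big)^2\le4\ell\rho\,p^q\,\mathcal E_q(f).
$$

**Proof** See Appendix A. ∎

Each layering of positive probability is a box. Averaging part (i) over layerings gives
$$
\|f-\Pi f\|^2\le p\,\mathcal E_1(f). \tag{4}
$$
The other term in (3) is the sum, over unordered pairs $\{\Lambda,\Lambda'\}$, of $Q\{g(\Lambda)-g(\Lambda')\}^2$, where
$$
Q=\pi(\Lambda)T(\Lambda,\Lambda')\le\min\{\pi(\Lambda),\pi(\Lambda')\}.
$$
It remains to join each pair with $Q>0$ by a path, keeping the congestion small.

### 4.2 Ordering the Updates

When a layering changes, some nodes gain weight and others lose it. If the losses come first, the intermediate boxes may be exponentially light. Taking all gains first avoids this, but the set of nodes already updated could then be any of $2^p$ sets, which obstructs a bound on overlaps. A form of the cycle lemma (Dvoretzky and Motzkin, 1947; Spitzer, 1956) meets both needs.

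**Lemma 4** *Let positive numbers $s_1,\dots,s_k$ be arranged on a circle. There is a starting point from which all partial products of at most $k$ terms are at least $\min\{1,\prod_i s_i\}$.*

**Proof** Extend the sequence periodically and put $S_j=\sum_{i\le j}\log s_i$. Choose $j$ minimising the periodic sequence $S_j-jS_k/k$. For $0\le t\le k$ we then have $S_{j+t}-S_j\ge tS_k/k\ge\min\{0,S_k\}$. ∎

With this ordering, the updated nodes always form an interval of a fixed circle. A circle with at most $p$ points has at most $p^2$ intervals, including the empty and full ones.

### 4.3 Splits and Joins

We now prove Theorem 1(a). Suppose $\Lambda'$ is obtained from $\Lambda$ by replacing the layer $L=L_i$ with $L'$ followed by $L''$. For $J\subseteq V$, define
$$
B_J=\prod_{v\in J}A_v(\Lambda)\times\prod_{v\notin J}A_v(\Lambda').
$$
In any member of $B_J$, every edge runs from an earlier to a later layer of $\Lambda'$. Since $Q>0$, every factor has positive weight. Thus $B_J$ is a box.

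The quantity $M(J)=2^{-|L\cap J|}\pi(B_J)$ has the form $M(\emptyset)\prod_{v\in J}s_v$. We have $M(\emptyset)=\pi(\Lambda')\ge Q$, and (2) gives $M(V)=2^{-|L|}\pi(\Lambda)\ge Q/2$. Apply Lemma 4 to the nodes in label order. This gives a 1-path of length $p$ from $B_\emptyset$ to $B_V$, indexed by cyclic intervals $J$, along which
$$
\frac{Q}{\pi(B_J)}\le 2\cdot2^{-|L\cap J|}. \tag{5}
$$

To bound the congestion, fix a graph $H$, an index $i$ and an interval $J$. We count the pairs $(\Lambda,\Lambda')$ that split at index $i$ and have $H\in B_J$.

1. The first $i-1$ layers are common to $\Lambda$ and $\Lambda'$. By (1), they are determined successively by $H$. Let $U$ be their union.
2. By (1), a node $v\in J\setminus U$ lies in $L$ exactly when $\mathrm{pa}_v^H\subseteq U$. A node $v\notin J\cup U$ lies in $L'$ under the same condition. Hence $L\cap J$ and $L'\setminus J$ are determined.
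3. There are at most $2^{|L\cap J|}$ choices for $L''\cap J$. Fixing one determines $L'$.
4. A node $v\notin J\cup U\cup L'$ lies in $L''$ exactly when $\mathrm{pa}_v^H\subseteq U\cup L'$. This determines $L''$.
5. Each later layer is preceded by the same set of nodes in both layerings, so (1) determines these layers successively.

There are therefore at most $2^{|L\cap J|}$ pairs, all with the same set $L\cap J$. By (5), together they contribute at most 2. The ambiguity in recovering the split is exactly paid for by the probability of proposing it.

Summing over $i$ and $J$ gives $\rho\le2p^3$. Lemma 3 yields $\mathcal E_T(g)\le8p^5\mathcal E_1(f)$, and (3) and (4) complete the proof. ∎

## 5. Further Results

In this section we examine the limits of the comparison, apply the method to prior distributions, and consider order MCMC.

### 5.1 An Exponential Separation

The comparison cannot be reversed, even when $R$ is polynomial.

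**Theorem 5** *Fix $\kappa\ge1$. For all large even $p$ there are weights, positive exactly on the parent sets of size at most $\kappa$ and with $R\le2p^{\kappa+2}$, for which:*

- *$\tau(\Gamma_q)=O(p\log p)$ for every $q$;*
- *every reversible chain on layerings that uses only splits, joins, swaps and relocations has relaxation time $\exp\{\Omega(p\log p)\}$, whatever its proposals.*

**Proof** See Appendix C. ∎

The example consists of two stars with an uncertain edge between their centres. Changing that edge is one Gibbs update, but it shifts half of the nodes relative to the other half.

### 5.2 A Pathological Example for Long-range Moves

For fixed $q$, no bound polynomial in $p$ alone can replace Theorem 1(d). Take nodes $h,y_0,\dots,y_m$, whose only non-zero weights are
$$
w_{y_0}(\emptyset)=w_{y_i}(\{y_{i-1}\})=w_{y_i}(\{y_{i-1},h\})=w_h(\emptyset)=1\quad(1\le i\le m),
\qquad w_h(\{y_m\})=2^m .
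$$
There are $2^m$ DAGs of weight 1 in which $h$ is a source, and one DAG of weight $2^m$ in which it is not. They form two layerings of equal probability, joined by a relocation of $h$. Uniformly proposed relocations thus have polynomial relaxation time.

A Gibbs step leaves the heavy DAG with probability at most $2^{q-1-m}$. Taking $f$ to be the indicator of that DAG gives $\tau(\Gamma_q)\ge2^{m-q}$.

### 5.3 Label-invariant Priors

Goudie and Mukherjee (2016) identify acyclicity as a source of dependence between the components of a Gibbs sampler. We can isolate this effect by removing the data and taking $w_v(P)=c(|P|)$. Such weights include the uniform prior with any maximum in-degree, and every prior with a constant penalty per edge.

**Theorem 6** *If $w_v(P)=c(|P|)$, where $c$ is non-negative and $c(0)>0$, then $\tau(\Gamma_q)\le6p^9$ for every $q\ge2$.*

**Proof** See Appendix D. ∎

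The bound does not depend on $c$. This fails for $q=1$, as is seen by taking $p=2$ and letting $c(1)/c(0)\to\infty$. These distributions can already be sampled exactly by recursion (Talvitie et al., 2019). The content of Theorem 6 is that they present no bottleneck to the Gibbs sampler, however strongly the acyclicity constraint binds.

### 5.4 Order MCMC and Its Bias

Order MCMC samples an order $\sigma$ from
$$
\nu(\sigma)\ \propto\ \prod_v\ \sum_{P\subseteq\mathrm{pred}_\sigma(v)}w_v(P),
$$
and then draws the parent sets independently. The resulting law on DAGs is proportional to $\pi(G)$ times the number of topological orders of $G$. Because the target differs, Theorem 1 does not apply. The next result shows that no comparison with an unbiased sampler can hold in general.

**Theorem 7** *There is a family of instances, given by explicit integer weights with $R$ and the number of candidate parents per node bounded by absolute constants, such that:*

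- *$\nu$ is exactly uniform on all $p!$ orders;*
- *unless NP = RP, no randomised polynomial-time algorithm samples from $\pi$ within total variation distance $1/2$ on every instance.*

**Proof** See Appendix E. ∎

On these instances exact independent draws from the order-based target are trivial to obtain. Thus, unless NP = RP, no polynomial-time procedure converts such draws into unbiased ones for general local weights.

## 6. Discussion

We showed that, for any modular posterior, the local moves of partition MCMC cannot remove a super-polynomial bottleneck of the Gibbs sampler with blocks of two parent sets. For splits and joins, single parent sets already suffice. Long-range moves can do more, but only by a polynomial factor times $R^2$, which is governed by the scores of one node. Equivalently, every lower bound on the relaxation time of the Gibbs sampler transfers to partition MCMC with these losses. Order MCMC can be far easier than any unbiased method, because its bias can remove the computational difficulty of the target.

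The powers of $p$ have not been optimised, and they leave room for large practical gains from collapsing. Our results concern relaxation times and asymptotic variances. They do not cover data-informed split proposals that violate (2), tempering, or moves that reorder many nodes at once. The examples in Section 5 are specified through their local weights, and we have not shown that those of Theorem 7 arise from a standard likelihood with a uniform graph prior.

## Appendix A. Proof of Lemma 3

(i) Parent sets are independent given $B$. By the Efron–Stein inequality, $\operatorname{Var}(f\mid B)$ is at most the sum over $v$ of the expected variance of $f$, within $B$, given all parent sets other than that of $v$. The function $P_{\{v\}}f$ depends only on those other parent sets. Since conditional means minimise squared error, the term for $v$ is at most $(r_{\{v\}}^2)_B$.

(ii) Suppose $B$ and $B'$ have the same factors outside $W$. The parent sets outside $W$ have the same joint law in both boxes, so $(P_Wf)_B=(P_Wf)_{B'}$. Therefore
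$$
f_B-f_{B'}=(r_W)_B-(r_W)_{B'} .
$$
Along a path of length $k\le\ell$, this expresses $f_{B_0}-f_{B_k}$ as a sum of $2k$ terms, in which each box appears at most twice. Put $e=\sum_{1\le|W|\le q}r_W^2$. The Cauchy–Schwarz and Jensen inequalities give
$$
(f_{B_0}-f_{B_k})^2\le4\ell\sum_{t=0}^ke_{B_t}
=4\ell\sum_{t=0}^k\ \sum_{H\in B_t}\frac{\pi(H)e(H)}{\pi(B_t)}.
$$
Multiplying by the flows and summing gives at most $4\ell\rho\,E_\pi e$. Finally,
$$
E_\pi e=\sum_{j=1}^q\binom pj\mathcal E_j(f)\le p^q\mathcal E_q(f).\qquad∎
$$

## Appendix B. Remaining Parts of Theorem 1

**(b)** Let $\Lambda'$ exchange $u\in L_i$ and $v\in L_{i+1}$. Define $B_J$ as in Section 4.3, but only for sets $J$ containing both or neither of $u$ and $v$. Arrange the nodes in the groups
$$
L_1,\ \dots,\ L_{i-1},\ \ L_i\setminus\{u\},\ \ \{u,v\},\ \ L_{i+1}\setminus\{v\},\ \ L_{i+2},\ \dots
$$
In a member of $B_J$, every edge runs from an earlier group to a later one, except possibly an edge between $u$ and $v$. These two nodes use the same layering, so at most one direction occurs. Hence $B_J$ is a box.

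Place the nodes on a circle in label order, treating $\{u,v\}$ as one point at the position of $u$. Lemma 4 gives a 2-path of length at most $p$ along which $\pi(B_J)\ge Q$.

Given $H\in B_J$ and $(u,v,i,J)$, both layerings can be recovered. Indeed, the layers of $u$ and $v$ are known, and every other node has the same layer index in both. Once the first $j-1$ layers of each are known, we decide whether such a node is in layer $j$ by applying (1) to the layering that it uses. There are at most $p^5$ tuples $(u,v,i,J)$, so $\rho\le p^5$. Lemma 3, (3) and (4) give $\mathcal E_K\le(p+4p^8)\mathcal E_2\le5p^8\mathcal E_2$.

**(c)** If $G$ and $G'$ agree outside a pair $W$, then $f(G)-f(G')=r_W(G)-r_W(G')$. By reversibility,
$$
\mathcal E_{K_0}(f)\le2\sum_{|W|=2}\|r_W\|^2=p(p-1)\mathcal E_2(f).
$$
For $K=\Pi K_0\Pi$, use $\mathcal E_{K_0}(h)\le2\|h\|^2$ and (4) to obtain
$$
\mathcal E_K(f)=\|f-\Pi f\|^2+\mathcal E_{K_0}(\Pi f)
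\le5\|f-\Pi f\|^2+2\mathcal E_{K_0}(f)\le4p^2\mathcal E_2(f).
$$

**(d)** For each pair $\{\Lambda,\Lambda'\}$, fix one move joining them, and let $S$ be the set of one or two nodes moved. Deleting $S$, and any layers thereby emptied, leaves the same ordered partition $(M_1,M_2,\dots)$ in both cases.

Suppose $R<\infty$. Starting from the box of $\Lambda$, change one factor at a time in three stages.

1. Replace the factors of the nodes in $S$ by $\{\emptyset\}$.
2. Switch the other nodes to their $\Lambda'$-factors, in the cyclic label order given by Lemma 4.
3. Give the nodes in $S$ their $\Lambda'$-factors.

In the first and last stages all edges respect a single layering. In the middle stage the nodes in $S$ are sources, and edges between other nodes respect $(M_1,M_2,\dots)$. We thus have a 1-path of length at most $2p$. Replacing a factor by $\{\emptyset\}$ multiplies the mass by at least $1/R$. With Lemma 4, this shows that every box on the path has mass at least $Q/R^2$.

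For each node of $S$ and each of the two layerings, record its layer index and whether it is alone in that layer. Including the choice of $S$, there are at most $p(2p)^2$ records for relocations. There are at most $\binom p2(2p)^2$ for swaps, since the entries for $\Lambda$ determine those for $\Lambda'$. The total is at most $4p^4$.

A position on the path is specified by the interval of switched nodes and by whether each node of $S$ has its old, empty or new factor. There are at most $9p^2$ possibilities.

The record tells us which members of $S$ precede each $M_j$ in each layering. Given also the position and a graph $H$ in the box, (1) determines $M_1,M_2,\dots$ successively, and hence both layerings. So $\rho\le36R^2p^6$, and
$$
\mathcal E_K\le(p+288R^2p^8)\mathcal E_1\le300R^2p^8\mathcal E_1.
$$

For the second assertion, let $y\in M_j$ have no candidate parent in $S$. In a layering of positive probability, the layer immediately before that of $y$ cannot be contained in $S$. Hence, in both layerings, the factor of $y$ is $\{\emptyset\}$ if $j=1$. Otherwise it consists of the parent sets contained in $M_1\cup\dots\cup M_{j-1}$ that meet $M_{j-1}$.

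The two boxes therefore differ in at most $q=2d+2$ factors, and form a $q$-path of length 1. The total flow at $\Lambda$ is at most $\pi(\Lambda)$, so $\rho\le1$ and $\mathcal E_K\le(p+4p^q)\mathcal E_q\le5p^q\mathcal E_q$. ∎

## Appendix C. Proof of Theorem 5

Let $p=2m+2$. Take two centres $a$ and $b$, each with $m$ leaves. Give weight 1 to the following *preferred* parent sets: $\emptyset$ for $a$; both $\emptyset$ and $\{a\}$ for $b$; and the singleton consisting of its centre for each leaf. Give every other parent set of size at most $\kappa$ weight $p^{-\kappa-2}$.

At each node, the non-preferred sets have total weight at most $\varepsilon=p^{-2}$. The bound on $R$ follows. The normalising constant lies between $2$ and $2(1+\varepsilon)^p$, so each of the two wholly preferred DAGs has probability $1/2-o(1)$.

*The Gibbs sampler.* An update selects a preferred set with probability at least $1-\varepsilon$ whenever one is available. One is always available for $a$. While $a$ has its preferred set, both are available for $b$. While both centres have preferred sets, the preferred set of every leaf is available.

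Run two copies of $\Gamma_1$ with the same node choices, coupling the choice between the two preferred sets of $b$. With probability at least $0.9$, a run of $O(p\log p)$ steps updates $a$, then $b$, and then every leaf. The probability that either copy passes over an available preferred set during the run is $o(1)$. The copies thus coalesce with probability at least $3/4$, and the mixing time is $O(p\log p)$. So is the relaxation time (Levin and Peres, 2017, Theorem 12.5). Monotonicity of $\mathcal E_q$ extends this to all $q$.

*Chains on layerings.* Call a leaf *displaced* if its layer does not immediately follow that of its centre. A displaced leaf has a non-preferred parent set. Call a layering *good* if fewer than $m/4$ leaves are displaced. Then
$$
\pi(\text{not good})\le2^{2m}\varepsilon^{m/4}(1+\varepsilon)^p=\exp\{-\Omega(p\log p)\}.
$$
Let $\mathcal A$ be the set of good layerings in which $a$ and $b$ share a layer. Its probability tends to $1/2$.

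Suppose one move leads from $\mathcal A$ to a good layering outside $\mathcal A$. More than $m/2$ leaves of each centre are displaced in neither layering. Choose one such leaf of each centre, avoiding any swapped or relocated nodes. These two leaves share a layer before the move and are separated after it, so the move splits their layer. But then $a$ and $b$ still share a layer, a contradiction.

All stationary flow out of $\mathcal A$ therefore enters layerings that are not good. Hence $\mathcal E_T(\mathbf 1_{\mathcal A})\le\pi(\text{not good})$, while the variance of $\mathbf 1_{\mathcal A}$ tends to $1/4$. ∎

## Appendix D. Proof of Theorem 6

We use a randomised version of the classical breadth-first coding of forests. Given $G$, list its sources in uniformly random order, and call them group 0. For $j=1,2,\dots$, let group $j$ consist of the nodes whose parents all lie among the first $j$ listed nodes and include the $j$th. Append this group in uniformly random order. By acyclicity every node is eventually listed.

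Let $\sigma$ be the list and $x_i$ the group of $\sigma_i$. Then
$$
0\le x_1\le\dots\le x_p,\qquad x_i<i. \tag{6}
$$
For any $\sigma$ and any $x$ satisfying (6), let $B(\sigma,x)$ be the product set in which the last parent of $\sigma_i$ is at position $x_i$, with 0 meaning no parents. Put $m_j=|\{i:x_i=j\}|$ and $u(x)=\prod_j1/m_j!$. The procedure returns $(\sigma,x)$ with probability $u(x)\mathbf 1\{G\in B(\sigma,x)\}$. Consequently
$$
\sum_{(\sigma,x):\,H\in B(\sigma,x)}u(x)=1\quad\text{for every DAG }H. \tag{7}
$$

The mass $b(x)=\pi\{B(\sigma,x)\}$ is proportional to $\prod_ia_{x_i}$, where
$$
a_0=c(0),\qquad a_j=\sum_{k\ge1}c(k)\binom{j-1}{k-1}\quad(j\ge1).
$$
Note that $a_1\le a_2\le\cdots$. When $G\sim\pi$, the list $\sigma$ is uniform and independent of $x$, whose law is $\mu(x)=p!\,u(x)b(x)$. With $g(\sigma,x)=f_{B(\sigma,x)}$, Lemma 3(i) and independence give
$$
\operatorname{Var}_\pi f\le p\,\mathcal E_1(f)+E\operatorname{Var}(g\mid x)+E\operatorname{Var}(g\mid\sigma). \tag{8}
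$$

*Changing the list.* Let $\sigma^i$ be $\sigma$ with positions $i$ and $i+1$ exchanged. The walk that applies each adjacent transposition at rate 1 has spectral gap $2-2\cos(\pi/p)\ge4/p^2$ (Bacher, 1994). Hence
$$
E\operatorname{Var}(g\mid x)\le p^2\sum_{\sigma,x,i}u(x)b(x)\{g(\sigma,x)-g(\sigma^i,x)\}^2 .
$$
Join $B(\sigma,x)$ to $B(\sigma^i,x)$ by switching the pair $\{\sigma_i,\sigma_{i+1}\}$ first, and then the other nodes in label order. Every intermediate product is acyclic, because the two lists differ only within this pair. Each has mass $b(x)$. With flow $u(x)b(x)$, each box thus contributes $u(x)$ to the congestion.

Fix $H$, the index $i$, the ordered pair $(\sigma_i,\sigma_{i+1})$ and the position on the path. We then know which list each node uses. Moreover, the first $j$ entries of $\sigma$ determine the first $j$ entries of $\sigma^i$, and so determine group $j$ from $H$. By (6), those entries are fixed by the orderings of groups $0,\dots,j-1$.

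The compatible pairs $(\sigma,x)$ are therefore leaves of a decision tree with at most $m_j!$ branches at stage $j$. Their values $u(x)$ sum to at most 1. It follows that $\rho\le p^4$, and Lemma 3 gives
$$
E\operatorname{Var}(g\mid x)\le4p^9\,\mathcal E_2(f). \tag{9}
$$

*Changing the groups.* Regard $x$ as a multiset. Condition (6) says that, for every $j$, at most $p-j$ entries are at least $j$. Replace each value $j$ with $a_j>0$ by $N\ge p$ elements of weight $a_j/N$. The $p$-subsets obeying these nested capacity constraints are the bases of a laminar matroid.

For a matroid of rank $p$ with product weights on its bases, the down-up basis exchange walk has spectral gap at least $1/p$ (Anari et al., 2024). Apply this to functions of the multiset, and bound the stationary flow between two multisets by the smaller of their probabilities. As $N\to\infty$, these probabilities converge to $\mu$, since $\binom N{m}(a/N)^m\to a^m/m!$. We obtain
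$$
\operatorname{Var}_\mu h\le p\sum_{\{x,x'\}}\min\{\mu(x),\mu(x')\}\{h(x)-h(x')\}^2,
$$
where $x'$ is obtained from $x$ by raising one entry from some $j$ to some $j'>j$.

Consider such a pair in the support of $\mu$. Let $s$ be the last position with $x_s=j$. For some $t\ge s$, we have $x'_k=x_{k+1}$ for $s\le k<t$ and $x'_t=j'$, with all other entries unchanged. Replace the entries in the order $t,t-1,\dots,s$, omitting steps that change nothing. Every resulting sequence $y$ satisfies (6).

An intermediate $y$ is, as a multiset, $x$ with one entry $z$ replaced by $j'$, where $j<z\le j'$. Since $z\ge1$, we have $a_z\le a_{j'}$, so $b(y)\ge b(x)$. Also $u(y)\ge u(x)/p$.

For each $\sigma$, give the 1-path of boxes $B(\sigma,y)$ the flow $\min\{\mu(x),\mu(x')\}/p!$. Each box, including the two ends, contributes at most $p\,u(y)$ to the congestion. A given $(\sigma,y)$ lies on at most $p^3$ paths, since $y$ and $(j,j',z)$ determine $x$ and $x'$ (take $z=j'$ and $z=j$ at the two ends). By (7), $\rho\le p^4$, and so
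$$
E\operatorname{Var}(g\mid\sigma)\le4p^7\,\mathcal E_1(f). \tag{10}
$$

Combining (8)–(10) gives $\operatorname{Var}_\pi f\le(p+4p^9+4p^7)\mathcal E_2(f)\le6p^9\mathcal E_2(f)$. ∎

## Appendix E. Proof of Theorem 7

There is a constant $\delta>0$ such that approximating minimum vertex cover in cubic graphs within a factor $1+\delta$ is NP-hard (Alimonti and Kann, 2000). Take a cubic graph with $N$ vertices. Its minimum cover has size $k\ge N/2$.

Following Karp (1972), create terminals $i^-$ and $i^+$ for each vertex. Add an arc $i^-\to i^+$, and an arc $i^+\to j^-$ for each ordered pair of adjacent vertices. There are $4N$ arcs, and each terminal meets four of them.

Deleting the arcs $i^-\to i^+$ for $i$ in a cover destroys all cycles. Hence some ordering of the terminals has at most $k$ backward arcs. Conversely, any set of arcs meeting all cycles yields a cover of no greater size, by taking the vertex index of each arc's tail.

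*The weights.* Let $m\ge3$ be a constant to be chosen. For each arc $s\to t$, add $m$ new nodes $x$, each with two hyperedges $\{s,t,x\}$ and $\{s,x\}$. Let $w_v(P)$ be the number of collections of hyperedges containing $v$ whose union, with $v$ removed, is $P$. The empty collection gives $w_v(\emptyset)=1$. Each node has at most $4m+4$ candidate parents, and $R\le2^{8m}$.

For any order $\sigma$, the sum of $w_v(P)$ over $P\subseteq\mathrm{pred}_\sigma(v)$ equals 2 raised to the number of hyperedges whose last node is $v$. Every hyperedge has exactly one last node, so the product over $v$ does not depend on $\sigma$. Thus $\nu$ is uniform.

*The DAG distribution.* In an acyclic graph no hyperedge can be selected by two of its nodes. The weight of a DAG therefore counts the ways of generating it as follows: each hyperedge is either idle, or has one head that receives edges from its other members.

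For the two hyperedges at a node $x$ there are twelve choices. Two of them create a cycle between $s$ and $x$. The remaining ten are shown below.

| State of $\{s,t,x\}$ | Acyclic choices for $\{s,x\}$ | Edge between terminals |
|---|---|---|
| idle | 3 | none |
| head $x$ | 2 | none |
| head $t$ | 3 | $s\to t$ |
| head $s$ | 2 | $t\to s$ |

In each of these cases, any directed path between $s$ and $t$ through $x$ is accompanied by the corresponding direct edge. The whole graph is therefore acyclic exactly when its edges between terminals are.

Summing over the $m$ copies, an original arc appears forwards with weight $8^m-5^m$, backwards with weight $7^m-5^m$, or not at all with weight $5^m$. Since $m\ge3$, the first two weights are at least $8^m/2$ and $7^m/2$.

Orienting all arcs by an ordering with at most $k$ backward arcs shows that the normalising constant is at least $2^{-4N}8^{4Nm}(7/8)^{mk}$. The configurations in which more than $(1+\delta)k$ arcs fail to appear forwards have total weight at most $3^{4N}8^{4Nm}(7/8)^{m(1+\delta)k}$. Their probability is thus at most
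$$
\big\{6^4(7/8)^{m\delta/2}\big\}^N,
$$
which is at most $1/4$ for a sufficiently large constant $m$.

In any DAG, the original arcs that fail to appear forwards meet every cycle of the original digraph. A sample within total variation distance $1/2$ of $\pi$ therefore yields a cover of size at most $(1+\delta)k$ with probability at least $1/4$. A polynomial-time sampler would imply NP = RP. ∎
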